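\documentclass[journal,letterpaper,final,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\Pm{P_{\mathrm{max}}}
\def\Pa{P_{\mathrm{avg}}}
\def\RCU{\mathrm{RCU}}
\def\wt{\mathrm{wt}}
\title{Explicit codes for arbitrary discrete memoryless channels: the random coding exponent\\ under maximal error near capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Random coding followed by expurgation proves that good codes exist without exhibiting them. It is shown that, at rates close to capacity, both steps can be replaced by a deterministic polynomial-time algorithm. Every discrete memoryless channel of positive capacity has an interval of rates, ending at capacity, on which explicit codes have \emph{maximal} error probability at most a polynomial factor times Gallager's bound. On the part of this interval above the critical rate, the codes attain the reliability function. For very noisy channels the interval reaches almost down to the critical rate. When the dispersion is positive, the construction also attains the normal approximation under maximal error, up to $O(\log n)$ bits at block-length $n$. For average error probability and rates above three quarters of the mutual information, explicit codes meet the random coding union bound up to a factor $1+O(1/n)$. The codes are Reed--Solomon codes concatenated with a nonlinear inner code. All bounds are for maximum-likelihood decoding, and no efficient decoder is claimed.
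\end{abstract}
\begin{IEEEkeywords}
Channel dispersion, concatenated codes, explicit constructions, maximal error probability, reliability function.
\end{IEEEkeywords}

\section{Random coding}
\label{sec:review}

Random coding determines the best possible performance of long codes near capacity with great precision, but it names no code. We begin by recalling what it gives.

Let $W\colon\cX\to\cY$ be a discrete memoryless channel (DMC) of capacity $C>0$, in which every output can occur. Logarithms are to base $2$. A code has block-length $n$ and $2^k$ messages. It is decoded by maximum likelihood, with ties counted as errors, and $\Pa$ and $\Pm$ denote its average and maximal error probabilities. For an input distribution $P$ and $\rho\in[0,1]$, put $s=1/(1+\rho)$ and
$$
G(y)=\sum_xP(x)W(y|x)^s,\qquad
\imath(x,y)=\log\frac{W(y|x)^s}{G(y)},\qquad
E_0=-\log\sum_yG(y)^{1+\rho}.
$$
We extend $\imath$ additively to words. For $\rho=0$ it is the information density, written $\imath_0$, whose mean under $P\times W$ is the mutual information $I$. For $(X,Y)\sim P\times W$,
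\begin{equation}
\label{eq:basic}
\sum_xP(x)2^{\imath(x,y)}=1,\qquad \E\,2^{-\rho\imath(X,Y)}=2^{-E_0},\qquad
E_0\le\rho\,\E\,\imath(X,Y),\qquad \E\,\imath(X,Y)\le I.
\end{equation}
Both inequalities are instances of Jensen's, the second because $\E\,2^{\imath-\imath_0}=1$.

For words $x,y$ let $p(x,y)=P^n\{x'\colon W(y|x')\ge W(y|x)\}$, which is at most $2^{-\imath(x,y)}$. If the codewords are drawn independently from $P^n$, the mean of $\Pa$ is at most the \emph{random coding union bound} \cite{PPV}
$$
\RCU(n,k)=\E\min\{1,2^kp(X^n,Y^n)\}\le2^{\rho k-nE_0}.
$$
(We write $2^k$ for the $2^k-1$ of \cite{PPV}, which affects nothing below.) Expurgating the worse half of the messages gives codes of rate $R$ whose maximal error probability has exponent at least $E_r(R)=\max_{P,\rho}(E_0-\rho R)$. Between the critical rate and $C$ no codes have a larger exponent, so $E_r$ is the reliability function there \cite[Ch.~5]{Gallager}.

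Next fix an error probability $\epsilon\in(0,1)$. Let $V_\epsilon$ be the least (if $\epsilon<1/2$) or greatest (if $\epsilon\ge1/2$) variance of $\imath_0$ over capacity-achieving $P$. If $V_\epsilon>0$, the largest possible $k$ is
\begin{equation}
\label{eq:normal}
nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+O(\log n),
\end{equation}
where $\Phi$ is the standard normal distribution function \cite{Strassen,PPV,TT}.

We call codes \emph{explicit} if a deterministic algorithm, given $n$, $k$ and a message, outputs the codeword in time polynomial in $n$. This time includes the construction of the code. The algorithm may depend on the channel and the target rate, and it reads $O(\log n)$ digits of real constants such as $P(x)$.

Polar codes achieve the capacity of every DMC with low complexity \cite{Arikan,STA}, but their error probability is about $2^{-\sqrt n}$. Large kernels bring the gap to capacity down to $n^{-1/2+\alpha}$ for any $\alpha>0$ \cite{GRY,WD}. Reed--Muller codes have recently been shown to have gap $n^{-1/2+o(1)}$ on the erasure channel \cite{HKMU}. Explicit concatenated codes have exponentially small error probability, but the exponents established in \cite{Forney,BZ,DP,UO} are smaller than $E_r(R)$. Closest to our work, Thommesen \cite{Thommesen} reached $E_r(R)$ with an MDS outer code and an independent \emph{random} inner code in every position. Whether one inner code can do the work of many has been studied for minimum distance in \cite{BJT,DMW}, where the outer code is either random or subject to conditions not known to hold for explicit codes.

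This note gives explicit codes with the following properties.
\begin{itemize}
\item Under maximal error they attain $E_r(R)$ on a channel-dependent interval $R_*<R<C$, and they attain \eqref{eq:normal} if $V_\epsilon>0$ (Theorem~\ref{thm:max}).
\item Under average error they meet $\RCU(n,k)$ up to a factor $1+O(1/n)$ if $k/n\to R>3I/4$ (Theorem~\ref{thm:avg}).
\end{itemize}
The first statement does not follow from the second, since ordinary expurgation gives no efficient way of finding the good messages.

Our starting point is a device of \c Sa\c so\u glu, Telatar and Ar{\i}kan \cite{STA}. They relabel the input alphabet at random, so that the mean of a product of two Bhattacharyya parameters becomes the product of the means. They then observe that a good labeling can be found by search. We need the same factorization for a product of many factors, averaged over an outer code that is too large to enumerate. We will see that it follows from conditions on a single labeling, which can be tested quickly.

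The passage from one symbol to the whole code uses characters, as in the study of leakage from Shamir's secret sharing scheme \cite{BDIR}. Let $\F$ be the field with $q=2^m$ elements, let $\chi(u)=(-1)^{\mathrm{Tr}\,u}$, and for $f\colon\F\to\mathbb R$ put $\hat f(\beta)=q^{-1}\sum_uf(u)\chi(\beta u)$. For an additive subgroup $\cD\subset\F^N$, let $\cD^\perp$ consist of those $\beta$ with $\chi(\beta\cdot d)=1$ for all $d\in\cD$. Then $|\cD||\cD^\perp|=q^N$ and
\begin{equation}
\label{eq:poisson}
\frac1{|\cD|}\sum_{d\in\cD}\prod_if_i(d_i)=\sum_{\beta\in\cD^\perp}\prod_i\hat f_i(\beta_i).
\end{equation}

\begin{lemma}
\label{lem:dual}
Suppose that any $\kappa$ coordinates of a uniformly chosen word of $\cD$ are independent and uniform. Then, for $z\ge0$,
$$
\sum_{\beta\in\cD^\perp\setminus\{0\}}z^{\wt(\beta)}\le q^{-\kappa}(1+qz)^N,
$$
where $\wt$ denotes Hamming weight.
\end{lemma}
\begin{proof}
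If $0<\wt(\beta)\le\kappa$, then $\chi(\beta\cdot d)$ has mean zero on $\cD$, so $\beta\notin\cD^\perp$. A dual word with a given support $J$, $|J|>\kappa$, is therefore determined by any $|J|-\kappa$ of its entries in $J$. There are at most $q^{|J|-\kappa}$ such words. Sum over $J$.
\end{proof}

\section{Explicit codes for arbitrary channels}

Fix $P$, and discard the input letters that it does not use. The construction has three constants: an inner rate $r$, a number $\delta\in(0,1/10)$, and a number $A$. Put
$$
m=\lceil A\log n\rceil,\quad q=2^m,\quad b=\lceil m/r\rceil,\quad N=\lfloor n/b\rfloor,\quad
\Theta=q^\delta,\quad\eta=\Theta^{-1/4}.
$$
We always fix $r$ first, then take $\delta$ small, and finally take $A$ so large that
\begin{equation}
\label{eq:eta}
\eta\le n^{-4|\cX||\cY|-4}.
\end{equation}
All statements are for sufficiently large $n$. Note that $q$ is polynomial in $n$, that $N\le q$, and that $N=o(n)$. A word of length $n$ is cut into $N$ blocks of length $b$. If $b$ does not divide $n$, then $n-Nb$ of the blocks get length $b+1$ and an inner code of that length. Our estimates are made block by block and hold for both lengths, so we suppress this distinction.

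The outer code $\cC\subset\F^N$ has $2^{k'}$ words, where $k'<mN$ is specified later. Let $K=\lfloor k'/m\rfloor$. The words of $\cC$ are the values, at $N$ distinct points, of the polynomials of degree at most $K$ whose coefficient of degree $K$ lies in a fixed additive subgroup of size $2^{k'-Km}$. Thus any $K$ coordinates are independent and uniform, and a nonzero word has at most $K$ zeros. Given an inner code $\varphi\colon\F\to\cX^b$, the word $c\in\cC$ is sent as $(\varphi(c_1),\dots,\varphi(c_N))$.

The conditions on $\varphi$ are stated in terms of types \cite{CK}. Let $\tau$ range over the types of words in $\cX^b$, and $T$ over the joint types of pairs of such words. Their number is polynomial in $b$, and hence less than any fixed positive power of $\Theta$. Let $\mu(\tau)$ and $\mu(T)$ be their probabilities under $P^b$ and $P^b\times P^b$. Writing $\tau_T$ for the first marginal of $T$, define
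$$
\nu(T)=\frac{\mu(T)}{\mu(\tau_T)},\qquad
w(T)=\mu(T)+\frac{\Theta^2}q\mu(\tau_T),\qquad
\Delta(T)=\Theta^2\min\bigl\{q\nu(T),\sqrt{q\nu(T)}\bigr\}.
$$
A type $\tau$, and any word of that type, is \emph{common} if $\mu(\tau)\ge1/\Theta$. Let $\one_\tau(u)$ indicate that $\varphi(u)$ has type $\tau$. Let $\one_T(u,d)$ indicate that $(\varphi(u),\varphi(u+d))$ has joint type $T$.

\begin{lemma}
\label{lem:inner}
In deterministic time polynomial in $q$ one can find a map $\varphi$, and a set of at least $(1-\eta)q$ symbols of $\F$ called \emph{regular}, with the following properties.
\begin{enumerate}
\item[(a)] Every $\varphi(u)$ is common. For all $\tau$ and all $\alpha\ne0$,
$$
\sum_u\one_\tau(u)\le(1+\eta)q\mu(\tau),\qquad
\Bigl|\sum_u\one_\tau(u)\chi(\alpha u)\Bigr|\le\Theta\sqrt q.
$$
\item[(b)] For all $T$, all $d\ne0$, all $\alpha\ne0$ and all $\beta$,
$$
\sum_u\one_T(u,d)\le(1+\eta)q\,w(T),\qquad
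\Bigl|\sum_{u,d'}\one_T(u,d')\chi(\alpha u+\beta d')\Bigr|\le\Theta^3q^{3/2}w(T).
$$
\item[(c)] If $u$ is regular, $\tau_T$ is the type of $\varphi(u)$, and $\beta\ne0$, then
$$
\sum_{d\ne0}\one_T(u,d)\le(1+\eta)q\nu(T)+\Delta(T),\qquad
\Bigl|\sum_{d\ne0}\one_T(u,d)\chi(\beta d)\Bigr|\le\Delta(T).
$$
\end{enumerate}
\end{lemma}

We defer the proof to the Appendix.

\subsection{Maximal error probability}

Here we take $k'=k+2m$. The message fixes all coefficients of the outer polynomial except the constant and linear ones. The encoder tries the $q^2$ values of these two in a fixed order. It sends the first word $x$ for which every $c_i$ is regular and
\begin{equation}
\label{eq:balanced}
\sum_{\xi\in\cX}\bigl(n_\xi-nP(\xi)\bigr)^2\le|\cX|\,n,
\end{equation}
where $n_\xi$ counts the occurrences of the letter $\xi$ in $x$. This search takes the place of expurgation. Spending $O(\log n)$ bits on such a choice is an idea from Knuth's balanced codes \cite{Knuth}.

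The search succeeds for every message. Indeed, if the two coefficients are uniform, the $c_i$ are uniform and pairwise independent. Some $c_i$ is irregular with probability at most $N\eta$. By Lemma~\ref{lem:inner}(a), the number of $\xi$'s in a block has mean within $\eta b$ of $bP(\xi)$ and variance at most $(1+\eta)b/4$. Hence
$$
\E\bigl(n_\xi-nP(\xi)\bigr)^2\le(1+\eta)n/4+(\eta n)^2\le n/2,
$$
and \eqref{eq:balanced} fails with probability at most $1/2$.

These codes yield our principal result.

\begin{theorem}
\label{thm:max}
Let $W$ be a DMC with $C>0$.
\begin{enumerate}
\item[(i)] There is an $R_*<C$ such that, for every $R\in(R_*,C)$, there are explicit codes with $k=\lceil nR\rceil$ and
$$
\Pm\le n^{O(1)}\,2^{-nE_r(R)}.
$$
\item[(ii)] If $\epsilon\in(0,1)$ and $V_\epsilon>0$, there are explicit codes with $\Pm\le\epsilon$ and $k\ge nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)-O(\log n)$.
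\end{enumerate}
\end{theorem}

The proof uses a tilted form of the Bhattacharyya parameter. For letters $x,x'$ put
$$
\psi(x)=\sum_yW(y|x)^sG(y)^\rho,\qquad
Z(x,x')=\frac1{\psi(x)}\sum_yW(y|x)^sW(y|x')^sG(y)^{\rho-1},
$$
and extend both multiplicatively to words. For $\rho=1$, $\psi(x)Z(x,x')$ is the parameter $Z(W_{\{x,x'\}})$ of \cite{STA}. If $Y$ is the output for input $x$, then
\begin{equation}
\label{eq:Z}
\E\,2^{-\rho\imath(x,Y)}=\psi(x),\qquad
\E\,2^{\imath(x',Y)-\rho\imath(x,Y)}=\psi(x)Z(x,x'),\qquad
\sum_{x'}P(x')Z(x,x')=1.
\end{equation}
Let $r_0=-\rho^{-1}\sum_xP(x)\log\psi(x)$ for $\rho>0$, and $r_0=I$ for $\rho=0$. For $\rho>0$, Jensen's inequality and \eqref{eq:basic} give $E_0/\rho\le r_0\le I$. Finally, for $0<t\le1$ let
$$
\lambda(t)=t\Bigl(r+\log\sum_{x,x'}P(x)P(x')Z(x,x')^{1/t}\Bigr),
$$
which is positive. We call $(P,\rho,R)$, with $R>0$, \emph{admissible} if there are numbers $a$, $r$, $t\in[1/2,1)$ and $t'\in(0,1]$ such that
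\begin{equation}
\label{eq:adm}
\max\{R,r_0\}<a<r,\qquad
\Bigl(1-\frac Rr\Bigr)\min\Bigl\{\frac{a-\lambda(t)}{1-t},\ a-\lambda(t')\Bigr\}>a-R.
\end{equation}
These inequalities imply $\lambda(t)<a$. For an admissible triple we use this $r$ as the inner rate. The next lemma is the factorization promised in Section~\ref{sec:review}.

\begin{lemma}
\label{lem:row}
Let $(P,\rho,R)$ be admissible, let $k'/n\to R$, and let $\delta$ be small enough. For $c\in\cC$ with all symbols regular, put $f_i(d)=Z(\varphi(c_i),\varphi(c_i+d))$ for $d\ne0$, and $f_i(0)=0$. Then
$$
\sum_{d\in\cC\setminus\{0\}}\ \prod_{i\colon d_i=0}2^{ab}\prod_{i\colon d_i\ne0}f_i(d_i)\le2\,|\cC|.
$$
\end{lemma}

\begin{proof}
We first estimate one $f_i$. Put $L=\Theta^42^{b\lambda(t)}$ and $L'=\Theta^42^{b\lambda(t')}$. Since $\lambda(t)<a<r$, we have $L\le\eta q$ and $2^{ab}\le\eta q$ for small $\delta$. Write $Z(T)$ for the value of $Z$ on pairs of joint type $T$, and let $T$ range over the joint types whose first marginal is the type of $\varphi(c_i)$. This marginal is common, so $\nu(T)\le\Theta\mu(T)$. As $q\le2^{rb}$,
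\begin{equation}
\label{eq:moment}
\sum_Tq\nu(T)Z(T)^{1/\sigma}\le\Theta\,2^{b\lambda(\sigma)/\sigma},\qquad0<\sigma\le1.
\end{equation}
By Lemma~\ref{lem:inner}(c), at most $2\Theta^2q\nu(T)$ values $d\ne0$ give the joint type $T$. With norms taken in counting measure, \eqref{eq:moment} therefore yields
\begin{equation}
\label{eq:norms}
\|f_i\|_{1/t}\le L,\qquad\|f_i\|_\infty\le\|f_i\|_{1/t'}\le L'.
\end{equation}
Since $1/2\le t\le1$, we have $\Delta(T)\le\Theta^2(q\nu(T))^t$. So $Z(T)\Delta(T)\le\Theta^32^{b\lambda(t)}$ by \eqref{eq:moment}, and $\sum_TZ(T)\Delta(T)\le L$. Also $\sum_T\nu(T)Z(T)=1$ by \eqref{eq:Z}. Lemma~\ref{lem:inner}(c) now gives
\begin{equation}
\label{eq:fhat}
\hat f_i(0)\le1+2\eta,\qquad|\hat f_i(\beta)|\le L/q\quad(\beta\ne0).
\end{equation}

Group the nonzero words $d$ by their set $S$ of zeros, for which $|S|\le K$. Let $U$ be the complement of $S$ and let $\kappa=K-|S|$. Let $\cD\subset\F^U$ be formed by the words of $\cC$ that vanish on $S$. Then $|\cD|=|\cC|q^{-|S|}\le q^{\kappa+1}$. Any $\kappa$ coordinates of $\cD$ are independent and uniform, and any $\kappa+1$ determine the word. The contribution of $S$ is $2^{ab|S|}F_S$, where $F_S=\sum_{d\in\cD}\prod_{i\in U}f_i(d_i)$. By \eqref{eq:poisson}, \eqref{eq:fhat} and Lemma~\ref{lem:dual},
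\begin{equation}
\label{eq:large}
F_S\le(1+2\eta)^N\bigl(|\cC|q^{-|S|}+q(2L)^{|U|}\bigr).
\end{equation}

A second bound is useful when $U$ is small. Let $j=\min\{|U|,\lceil(\kappa+1)/t\rceil\}$ and suppose $j<|U|$. Arrange $j$ positions of $U$ on a circle, and bound the other factors by $L'$. Each of the $j$ positions lies in $\kappa+1$ of the $j$ arcs $J$ of length $\kappa+1$. H\"older's inequality gives
$$
F_S\le L'^{\,|U|-j}\prod_J\Bigl(\sum_{d\in\cD}\prod_{i\in J}f_i(d_i)^{j/(\kappa+1)}\Bigr)^{1/j}
\le L'^{\,|U|-j}\prod_i\|f_i\|_{j/(\kappa+1)}\le L'^{\,|U|-j}L^j.
$$
The second step holds because each arc determines $d$, and its product runs over the $j$ chosen positions. The third uses $j/(\kappa+1)\ge1/t$ and \eqref{eq:norms}. Together with \eqref{eq:large}, this shows that in all cases
\begin{equation}
\label{eq:both}
F_S\le(1+2\eta)^N\bigl(|\cC|q^{-|S|}+q\,2^NL^jL'^{\,|U|-j}\bigr).
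\end{equation}

Multiply \eqref{eq:both} by $2^{ab|S|}$ and sum over $S$. The first terms add up to at most $(1+2\eta)^N(1+\eta)^N|\cC|=(1+o(1))|\cC|$. For the second terms put $v=|U|/N$ and $v_0=1-R/r$, so that $\kappa/N=v-v_0+o(1)$. Each is at most $2^{n(g(v)+4\delta r+o(1))}$, where
$$
g(v)=(1-v)a+\bar v\lambda(t)+(v-\bar v)\lambda(t'),\qquad\bar v=\min\{v,(v-v_0)/t\}.
$$
The function $g$ is affine between $v_0$ and $v_1=v_0/(1-t)$, and decreasing beyond $v_1$. The values
$$
g(v_0)=a-v_0\bigl(a-\lambda(t')\bigr),\qquad g(v_1)=a-v_1\bigl(a-\lambda(t)\bigr)
$$
are both less than $R$ by \eqref{eq:adm}. There are $2^{o(n)}$ sets $S$, and $|\cC|=2^{n(R+o(1))}$. So for small $\delta$ the second terms add up to $o(|\cC|)$.
\end{proof}

We convert this into an error bound by a threshold argument of the Fano--Gallager kind \cite{SS}.

\begin{proposition}
\label{prop:word}
Let $(P,\rho,R)$ be admissible, let $k/n\to R$, and let $\delta$ be small enough. The error probability $P_{e,x}$ of every codeword $x$ satisfies
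\begin{align*}
P_{e,x}&\le n^{O(1)}\,2^{\rho k-nE_0}&&\text{if }\rho>0,\\
P_{e,x}&\le\Pr\bigl(\imath_0(x,Y)\le k+2m+\log n\bigr)+3/n&&\text{if }\rho=0,
\end{align*}
where $Y$ is the output for input $x$.
\end{proposition}

\begin{proof}
Let $x_i$ and $Y_i$ denote the blocks of $x$ and $Y$. The type $\tau$ of $x_i$ is common and $\mu(\tau)\le2^{-bD(\tau\|P)}$, so $D(\tau\|P)\le\delta r$. Thus $\tau$ is within $O(\sqrt\delta)$ of $P$. Since $a>r_0$, for small $\delta$ we have
\begin{equation}
\label{eq:trunc}
2^{-\rho ab}\le\eta\,\psi(x_i)\quad\text{if }\rho>0,\qquad
\Pr\bigl(\imath(x_i,Y_i)>ab\bigr)\le\eta\quad\text{if }\rho=0,
\end{equation}
the latter by Hoeffding's inequality. In both cases $2^{-\rho ab}\le\psi(x_i)$.

Put $H_i=\min\{\imath(x_i,Y_i),ab\}$ and $H=\sum_iH_i$. Every competing codeword $x'$ is the image of $c+d$ for some nonzero $d\in\cC$. Hence, for $\gamma\ge0$,
$$
P_{e,x}\le\Pr(H\le k'+\gamma)+\sum_{d\in\cC\setminus\{0\}}\E\,2^{(1-\rho)(H-k'-\gamma)+\imath(x',Y)-\imath(x,Y)}.
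$$
Each expectation is $2^{-(1-\rho)(k'+\gamma)}$ times a product over the blocks. A block with $d_i\ne0$ contributes at most $\psi(x_i)f_i(d_i)$, by \eqref{eq:Z} and $H_i\le\imath(x_i,Y_i)$. A block with $d_i=0$ contributes at most $2^{(1-\rho)ab}\le\psi(x_i)2^{ab}$. By Lemma~\ref{lem:row},
\begin{equation}
\label{eq:threshold}
P_{e,x}\le\Pr(H\le k'+\gamma)+2^{1+\rho k'-(1-\rho)\gamma}\psi(x).
\end{equation}

If $\rho=0$, take $\gamma=\log n$. Then $\psi=1$, and by \eqref{eq:trunc} $H=\imath_0(x,Y)$ except with probability $N\eta\le1/n$. This gives the second bound.

If $\rho>0$, take $\gamma=0$. By Markov's inequality and \eqref{eq:trunc},
$$
\Pr(H\le k')\le2^{\rho k'}\prod_i\bigl(\psi(x_i)+2^{-\rho ab}\bigr)\le2^{1+\rho k'}\psi(x).
$$
Let $P_x$ be the type of $x$. Since $\sum_\xi P(\xi)\psi(\xi)=2^{-E_0}$, Jensen's inequality gives $\log\psi(x)\le-nE_0+nD(P_x\|P)$. The last term is $O(1)$ by \eqref{eq:balanced}. As $2^{k'-k}=q^2=n^{O(1)}$, the first bound follows.
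\end{proof}

It remains to find admissible triples. Call $P$ \emph{noiseless} if, for any two letters in its support, the output distributions are equal or have disjoint supports.

\begin{lemma}
\label{lem:adm}
If $P$ is not noiseless, then $(P,0,I)$ is admissible.
\end{lemma}
\begin{proof}
Let $(X,Y)\sim P\times W$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $I(X;X')=I-I(X;Y|X')$. Suppose $I(X;Y|X')=0$. Then the posterior law of $X$ is the same at all outputs that a given letter $x'$ can produce. If $x$ and $x'$ share an output, it follows that $W(y|x)/W(y|x')$ is a positive constant on the outputs of either letter, so the two output distributions are equal. This makes $P$ noiseless. Therefore $I(X;X')<I$.

For $\rho=0$, $Z$ is the density of $(X,X')$ with respect to $P\times P$. So the function $z\mapsto\log\sum P(x)P(x')Z(x,x')^z$ vanishes at $z=1$ and has derivative $I(X;X')$ there. It is thus less than $(z-1)I$ for some $z\in(1,2]$. With $t=t'=1/z$ and $r$ slightly above $I$, we get $\lambda(t)<I$. Then \eqref{eq:adm} holds with $R=r_0=I$ and $a$ slightly above $I$.
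\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
(i) If some capacity-achieving distribution is noiseless, there are at least $2^C$ letters with disjoint output sets. Uncoded use of these letters makes no errors. So assume that there is no such distribution.

By Proposition~\ref{prop:word}, it suffices to show that $(P,\rho,R)$ is admissible whenever $R<C$ is close to $C$ and $(P,\rho)$ attains $E_r(R)$. Note that $\rho>0$, because $E_r(R)>0$. Suppose that inadmissible triples $(P_j,\rho_j,R_j)$ of this kind exist with $R_j\to C$. Along this sequence
$$
R_j<E_0/\rho_j\le r_0\le I\le C,
$$
so all these quantities tend to $C$. Pass to a subsequence on which $(P_j,\rho_j)\to(P,\rho)$. Then $P$ achieves capacity, and $E_0=\rho C$ at $(P,\rho)$.

If $\rho>0$, both inequalities in \eqref{eq:basic} are equalities, so $\imath=\imath_0=C$ almost surely. By \eqref{eq:Z}, whatever the value of $\rho$, the kernel $Z$ of $(P,\rho)$ then agrees on the support of $P$ with that of $(P,0)$. The two pairs have the same function $\lambda$.

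The capacity-achieving output distribution is positive on $\cY$ \cite[Sec.~4.5]{Gallager}, and hence so is $G$. Thus $Z(x,x')$ is continuous at $(P,\rho)$ for all input letters $x,x'$, and so is $\lambda(t)$. The strict inequalities \eqref{eq:adm} supplied by Lemma~\ref{lem:adm} therefore hold for $(P_j,\rho_j,R_j)$ when $j$ is large. This is a contradiction.

(ii) Take a capacity-achieving $P$ for which $\imath_0$ has variance $V_\epsilon$. Given any letter in the support of $P$, the mean of $\imath_0$ is $C$. If $P$ were noiseless, $\imath_0$ would be constant given the input, and $V_\epsilon$ would be zero. So Lemma~\ref{lem:adm} applies.

For every codeword $x$, the sum $\imath_0(x,Y)$ has bounded independent terms and mean $nC$. By \eqref{eq:balanced}, its variance is $nV_\epsilon+O(\sqrt n)$. Take
$$
k=\bigl\lfloor nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)-2m-2\log n\bigr\rfloor.
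$$
Proposition~\ref{prop:word} and the Berry--Esseen theorem give $P_{e,x}\le\epsilon-\Omega(\log n/\sqrt n)+O(1/\sqrt n)\le\epsilon$.
\end{proof}

\subsection{Average error probability}

For average error the search is unnecessary. We take $k'=k$ and use all of $\cC$. Averaging over the transmitted word brings further cancellation, which gives a sharper bound on a range of rates that depends only on $I$.

\begin{theorem}
\label{thm:avg}
Let $W$ be a DMC, let $P$ be an input distribution with $I>0$, and let $k/n\to R>3I/4$. There are explicit codes with
$$
\Pa\le\bigl(1+O(1/n)\bigr)\RCU(n,k).
$$
\end{theorem}

Choose $r$ with $\max\{R,I\}<r<4R/3$, and take $\delta$ so small that $R/r>3/4+2\delta$. Write $M=2^k$.

\begin{lemma}
\label{lem:spectrum}
Let $c$ be uniform on $\cC$. For all types $\tau_1,\dots,\tau_N$ and joint types $T_1,\dots,T_N$,
\begin{align}
\label{eq:single}
\E\prod_i\one_{\tau_i}(c_i)&\le\bigl(1+O(N\eta)\bigr)\prod_i\mu(\tau_i),\\
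\label{eq:pair}
\E\sum_{d\in\cC\setminus\{0\}}\prod_i\one_{T_i}(c_i,d_i)&\le\bigl(1+O(N\eta)\bigr)M\prod_iw(T_i).
\end{align}
\end{lemma}

\begin{proof}
In \eqref{eq:single} we may assume that each $\tau_i$ is common. By \eqref{eq:poisson}, Lemma~\ref{lem:inner}(a), and Lemma~\ref{lem:dual} with $z=\Theta^2/\sqrt q$, the left side is at most
$$
(1+\eta)^N\bigl(1+q^{-K}(2\Theta^2\sqrt q)^N\bigr)\prod_i\mu(\tau_i).
$$
The term containing $q^{-K}$ is exponentially small in $n$, since $K/N\to R/r$.

For \eqref{eq:pair}, write $w_i=w(T_i)$ and $g_i(\alpha,d)=q^{-1}\sum_u\one_{T_i}(u,d)\chi(\alpha u)$. By \eqref{eq:poisson}, the left side equals
$$
\sum_{\alpha\in\cC^\perp}\ \sum_{d\in\cC\setminus\{0\}}\ \prod_ig_i(\alpha_i,d_i).
$$
Lemma~\ref{lem:inner} gives $g_i(0,d)\le(1+\eta)w_i$ for $d\ne0$, and $g_i(0,0)\le2\mu(\tau_{T_i})\le\eta qw_i$. At most $Mq^{-|S|}$ nonzero words vanish on a given set $S$. So $\alpha=0$ contributes at most $(1+2\eta)^NM\prod_iw_i$.

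For the other $\alpha$, put $h_i(\alpha,\beta)=\sum_dg_i(\alpha,d)\chi(\beta d)$. The sum of $\prod_ig_i(\alpha_i,d_i)$ over all $d\in\cC$ is the average of $\prod_ih_i(\alpha_i,\beta_i)$ over $\beta\in\cC^\perp$. Its term $d=0$ is the average of the same product over $\beta\in\F^N$. We have $|h_i(0,\beta)|\le(1+2\eta)qw_i$, and Lemma~\ref{lem:inner}(b) gives $|h_i(\alpha,\beta)|\le\Theta^3\sqrt q\,w_i$ for $\alpha\ne0$. By Lemma~\ref{lem:dual} with $z=\Theta^3/\sqrt q$, the nonzero $\alpha$ contribute at most
$$
2(1+2\eta)^Nq^{N-K}(2\Theta^3\sqrt q)^N\prod_iw_i.
$$
As $M\ge q^K$, the ratio of this to $M\prod_iw_i$ is $O\bigl(2^Nq^{(3/2+3\delta)N-2K}\bigr)$, which is exponentially small.
\end{proof}

Lemma~\ref{lem:spectrum} compares the code with a slightly perturbed random ensemble. For $x\in\cX^b$, define a measure on $\cX^b$ by
$$
\omega(\cdot|x)=P^b+\frac{\Theta^2}q\sum_TU_T(\cdot|x).
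$$
Here $T$ runs over the joint types whose first marginal is the type of $x$, and $U_T(\cdot|x)$ is uniform on the words having joint type $T$ with $x$. Thus $P^b(x)\omega(x'|x)$ gives mass $w(T)$ to each joint type $T$. For words $x,y$ of length $n$, let $\bar p(x,y)$ be the mass of $\{x'\colon W(y|x')\ge W(y|x)\}$ under $\prod_i\omega(\cdot|x_i)$. The perturbation turns out to be negligible, as we show in the Appendix.

\begin{lemma}
\label{lem:perturb}
For small enough $\delta$, and $(X^n,Y^n)\sim(P\times W)^n$,
$$
\E\min\{1,M\bar p(X^n,Y^n)\}\le\bigl(1+O(1/n)\bigr)\RCU(n,k).
$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
When $x$ is sent, the error probability is at most
$$
\Pr\bigl(M\bar p(x,Y)\ge1\bigr)+\sum_{x'}\Pr\bigl(M\bar p(x,Y)<1,\ W(Y|x')\ge W(Y|x)\bigr),
$$
where $x'$ runs over the codewords of the other messages. These probabilities are invariant under permutations of the letters within a block. So the first depends only on the types of the blocks of $x$, and each summand depends only on the joint types of the blocks of $(x,x')$. Average over the messages, and apply \eqref{eq:single} to the first term and \eqref{eq:pair} to the sum. This gives
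$$
\Pa\le\bigl(1+O(N\eta)\bigr)\,\E\bigl[\one\{M\bar p\ge1\}+M\bar p\,\one\{M\bar p<1\}\bigr],
$$
with the expectation under $(P\times W)^n$. Lemma~\ref{lem:perturb} completes the proof.
\end{proof}

\section{Complementary Remarks}

\subsection{Very noisy channels}

The interval in Theorem~\ref{thm:max}(i) may be short for a given channel, but it is long when the channel is noisy. Let $W(y|x)=Q(y)(1+\theta h(x,y))$, where $Q$ is a positive distribution, $\sum_yQ(y)h(x,y)=0$ for all $x$, and the rows of $h$ are not all equal. As $\theta\to0$, the capacity is of order $\theta^2$, and $\max_PE_0/C\to\rho/(1+\rho)$ uniformly in $\rho\in[0,1]$. The critical rate in this limit is $C/4$ \cite[Sec.~5.6]{Gallager}.

\begin{proposition}
For each $\beta_0\in(1/4,1)$ and all sufficiently small $\theta>0$, Theorem~\ref{thm:max}(i) holds for this channel with $R_*=\beta_0C$.
\end{proposition}
\begin{proof}
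By compactness, it suffices to prove that the optimal triples are eventually admissible along any sequence with $\theta\to0$ and $R/C\to\beta\in[\beta_0,1]$. We measure rates in units of $C$.

The optimal $\rho$ tends to the maximizer of $\rho/(1+\rho)-\rho\beta$, at which $1/(1+\rho)=\sqrt\beta$. For an optimal $P$, the function $\psi$ is constant on the support \cite[Thm.~5.6.5]{Gallager}, so $r_0=E_0/\rho\to\sqrt\beta$. (For $\beta=1$ this follows from $R<r_0\le C$.)

By \eqref{eq:Z}, $Z(x,x')$ is the mean of $2^{\imath(x',\cdot)}$ under a distribution within $O(\theta)$ of $Q$. That function is $1+O(\theta)$, and its mean under $Q$ is $1+O(\theta^2)$. Hence $Z=1+O(\theta^2)$, uniformly in $P$ and $\rho$. Since $Z$ has mean $1$ under $P\times P$, the logarithm in the definition of $\lambda(t)$ is $O(\theta^4)=o(C)$. So $\lambda(t)\to tr$ for each fixed $t$.

As $\beta>1/4$, we can fix $a$ and $r$ with $\sqrt\beta<a<r<2\beta$. With $t=1/2$, the two parts of the second inequality in \eqref{eq:adm} become, in the limit,
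$$
(r-a)(2\beta-r)>0\qquad\text{and}\qquad\beta(1-a/r)>t'(r-\beta).
$$
Both hold for small $t'$.
\end{proof}

\subsection{The restriction on the rate}

Extending Theorem~\ref{thm:max}(i) to the critical rate of every channel would have a consequence for minimum distance. Consider the binary symmetric channel with crossover probability $\pi$. Put $z=2\sqrt{\pi(1-\pi)}$ and $\sigma=\sqrt\pi/(\sqrt\pi+\sqrt{1-\pi})$. The critical rate is $1-h_2(\sigma)$, where $h_2$ is the binary entropy function, and $E_r$ equals $h_2(\sigma)-\log(1+z)$ there.

Two codewords at distance $d$ force $\Pm\ge z^dn^{-O(1)}$. So codes that attain $E_r$ at the critical rate under maximal error have asymptotic relative distance at least $E_r/\log(1/z)$. This is $(1-o(1))\sigma$ as $\pi\to0$. Their redundancy would thus match the Gilbert--Varshamov bound to first order at high rates. We know of no explicit binary codes with that property.

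\subsection{The third-order term}

Suppose that all transition probabilities of $W$ are positive and $C>0$. The random coding union bound then achieves
$$
k=nC+\sqrt{nV_\epsilon}\,\Phi^{-1}(\epsilon)+\tfrac12\log n+O(1)
$$
at average error probability $\epsilon$ \cite[Cor.~54]{Polyanskiy}, and no code does better \cite{TT}. A factor $1+O(1/n)$ in the error probability is absorbed by the $O(1)$ term. On these channels, the explicit codes of Theorem~\ref{thm:avg} are therefore within a bounded number of message bits of the best codes.

\subsection{Complexity}

The polynomial that bounds the construction time has a large degree, which depends on the channel and the rate. Once $\varphi$ is tabulated, the encoder of Theorem~\ref{thm:avg} performs one Reed--Solomon encoding and $N$ table look-ups. The encoder of Theorem~\ref{thm:max} does this at most $q^2$ times. We have no decoder of polynomial complexity that achieves these error probabilities, and in this respect the polar codes of \cite{STA} remain far better.

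\appendix

\subsection{Proof of Lemma~\ref{lem:inner}}

The words that are not common have total probability $o(\eta^2)$ under $P^b$, and every word has probability at least $q^{-O(1)}$. Conditioning and rounding therefore give a distribution $P'$ on the common words, with $P'\le(1+\eta^2)P^b$, whose values are multiples of $q^{-e}$ for a constant integer $e$. As in \cite[p.~208]{Gallager} and \cite{STA}, we realize $P'$ as the image of the uniform distribution under a map $f\colon\F_{q^e}\to\cX^b$.

Fix an integer $\ell>6/\delta$. Let $\varphi(u)=f(h(u))$ for $u\in\F\subset\F_{q^e}$, where $h$ is a uniformly chosen polynomial of degree less than $4\ell$ over $\F_{q^e}$. The words $\varphi(u)$ are $4\ell$-wise independent with law $P'$.

We show that (a)--(c) hold with probability tending to one, and with a constant fraction of each permitted error to spare. This margin allows the inequalities to be tested with $O(\log q)$ digits of precision. There are $q^{4\ell e}$ polynomials and each test takes time $q^{O(1)}$, so the algorithm can try them all.

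We use a standard moment bound (cf.\ \cite{BR}). If the variables $\xi_j$ are $2\ell$-wise independent, $|\xi_j|\le2$, and $\sum_j\E|\xi_j|\le\sigma$, then
\begin{equation}
\label{eq:tail}
\Pr\Bigl(\Bigl|\sum_j(\xi_j-\E\xi_j)\Bigr|\ge B\Bigr)=O\Bigl(\bigl(\max\{1,\sigma\}/B^2\bigr)^\ell\Bigr).
\end{equation}
Indeed, in the $2\ell$-th central moment only terms in which every index is repeated survive, and these add up to $O(\sigma+\dots+\sigma^\ell)$.

\subsubsection{Property (a)}
We may assume that $\tau$ is common. The first sum has mean at most $(1+\eta^2)q\mu(\tau)$, and the second has mean zero. Apply \eqref{eq:tail} with $B=\eta q\mu(\tau)/3$ and with $B=\Theta\sqrt q/3$. Each failure probability is $O(\Theta^{-\ell/2})$.

\subsubsection{Property (b)}
We may assume that both marginals of $T$ are common. Write $w=w(T)$, so that $qw\ge\Theta$. For $d\ne0$ the pairs $\{u,u+d\}$ partition $\F$, and their contributions to the first sum are $2\ell$-wise independent. The mean of that sum is at most $(1+3\eta^2)qw$. With $B=\eta qw/3$, \eqref{eq:tail} gives failure probability $O(\Theta^{-\ell/2})$.

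In the second sum, the terms with $d'=0$ contribute at most $\Theta\sqrt q\le q^{3/2}w$ when (a) holds. Let $\Sigma$ be the sum of the other terms. Since $\alpha\ne0$, subtracting the common mean from each indicator leaves $\Sigma$ unchanged. Regard the centered indicator for $(u,d')$ as an edge joining $u$ and $u+d'$. Given the word at either end, the indicator equals $1$ with probability at most $\zeta=2\Theta w$. So the centered indicator has conditional mean absolute value at most $2\zeta$.

Expand $\E\Sigma^{2\ell}$ as a sum over $2\ell$-tuples of edges, viewed as multigraphs. Each expectation factors over the connected components, and vanishes if some component has just one edge. The surviving multigraphs have at most $\ell$ components.

Consider a component with $j$ edges, counted with multiplicity, and $v\le j+1$ vertices. Bound the factors outside a spanning tree by $1$, and remove the leaves of the tree one at a time. This bounds the absolute value of its expectation by $(2\zeta)^{v-1}$. Its vertices can be labeled in at most $q^v$ ways, and $q^v(2\zeta)^{v-1}\le q(2q\zeta)^j$ because $q\zeta\ge1$. The number of unlabeled patterns depends only on $\ell$. Hence
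$$
\E\Sigma^{2\ell}=O\bigl(q^\ell(q\Theta w)^{2\ell}\bigr),
$$
and $|\Sigma|\ge\Theta^3q^{3/2}w/3$ has probability $O(\Theta^{-4\ell})$.

Properties (a) and (b) comprise $q^{2+o(1)}$ inequalities, and $\Theta^{-\ell/2}<q^{-3}$. So they hold together with probability tending to one.

\subsubsection{Property (c)}
Fix $u$, condition on $\varphi(u)$, and write $z=q\nu(T)$. If $z<1/\Theta$, then with probability at least $1-2/\Theta$ no $d\ne0$ gives the joint type $T$, and both sums vanish.

If $z\ge1/\Theta$, then $\Delta(T)\ge\Theta\max\{1,\sqrt z\}$. The first sum has mean at most $(1+\eta^2)z$. The second has mean of absolute value at most $1$, since $\sum_{d\ne0}\chi(\beta d)=-1$. By \eqref{eq:tail}, a deviation of $\Delta(T)/3$ has probability $O(\Theta^{-2\ell})$.

A union bound over $T$ and $\beta$ shows that $u$ fails the test with probability at most $\eta^2$. By Markov's inequality, more than $\eta q$ symbols fail with probability at most $\eta$. The symbols that pass are declared regular. \hfill$\square$

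\subsection{Proof of Lemma~\ref{lem:perturb}}

Choose $\rho\in[0,1]$ to maximize $E_0-\rho k/n$, and put $B=2^{\rho k-nE_0}$. All constants below are uniform in $\rho$. Write $\imath=\imath(X^n,Y^n)$, and let $\imath_i$ be the part of this sum belonging to block $i$.

Let $\tilde P$ be the law with density $2^{nE_0-\rho\imath}$ with respect to $(P\times W)^n$, and let $\tilde\E$ be its expectation. Under $\tilde P$ the pairs of letters are independent and identically distributed, and the conditional probability of $x$ given $y$ is $P^n(x)2^{\imath(x,y)}$.

\subsubsection{The size of the perturbation}
Define
$$
\Gamma_i=\frac{\Theta^2}q\sum_T\sum_{x'}U_T(x'|X_i)\Bigl(\frac{W(Y_i|x')}{W(Y_i|X_i)}\Bigr)^s,\qquad\zeta_i=2^{\imath_i}\Gamma_i.
$$
Since $\sum_yW(y|x)^{1-s}W(y|x')^s\le1$, we have $\E\Gamma_i\le\Theta^3/q$. Bound the indicator of $W(y|x')\ge W(y|x)$ by the $s$-th power of the likelihood ratio. Integrating against $\prod_i\omega(\cdot|X_i)$, and against its excess over $P^n$, gives
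\begin{equation}
\label{eq:pbar}
\bar p\le2^{-\imath}\prod_i(1+\zeta_i),\qquad
\bar p-p\le2^{-\imath}\Bigl(\prod_i(1+\zeta_i)-1\Bigr).
\end{equation}
Let $\mathcal E_1$ be the event that some $\zeta_i$ exceeds $\eta$, and $\mathcal E_2$ the event that $p<\sqrt\eta\,2^{-\imath}$. Outside these events, \eqref{eq:pbar} gives $\bar p\le(1+2N\sqrt\eta)p$. On them we use $\min\{1,M\bar p\}\le(M\bar p)^\rho$. Thus
\begin{equation}
\label{eq:split}
\E\min\{1,M\bar p\}\le(1+2N\sqrt\eta)\RCU(n,k)+B\,\tilde\E\Bigl[\one_{\mathcal E_1\cup\mathcal E_2}\prod_i(1+\zeta_i)^\rho\Bigr].
\end{equation}

Fix $a\in(I,r)$. When $\zeta_i>\eta$ we have $1+\zeta_i\le2\zeta_i/\eta$. Using $E_0\le\rho I$ and $z^\rho\le1+z$,
\begin{align*}
\tilde\E\bigl[\one\{\zeta_i>\eta\}(1+\zeta_i)^\rho\bigr]
&\le\E\bigl[\one\{\zeta_i>\eta\}(2^{bI+1}\Gamma_i/\eta)^\rho\bigr]\\
&\le\Pr(\zeta_i>\eta)+2^{bI+1}\E\Gamma_i/\eta\\
&\le\Pr(\imath_i>ab)+3\cdot2^{ab}\Theta^3/(q\eta).
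\end{align*}
By \eqref{eq:basic} and Hoeffding's inequality, $\Pr(\imath_i>ab)$ decays exponentially in $b$ at a rate independent of $\delta$. As $a<r$, the last line is at most $\eta$ for small $\delta$. By independence of the blocks, $\mathcal E_1$ contributes at most $N\eta(1+2\eta)^N$ to the last expectation in \eqref{eq:split}.

Outside $\mathcal E_1$ the product in \eqref{eq:split} is at most $2$. For fixed $y$ and any $z>0$, the definition of $p$ gives $P^n\{x\colon p(x,y)<z\}\le z$. So, for each integer $j$,
$$
\tilde P\bigl(\mathcal E_2,\ j-1<\imath\le j\bigr)\le2^j\cdot\sqrt\eta\,2^{1-j}=2\sqrt\eta.
$$
Only $O(n)$ values of $j$ occur. Hence the last term of \eqref{eq:split} is $O(n\sqrt\eta\,B)$.

\subsubsection{Comparison with the union bound}
By \eqref{eq:eta}, it remains to show that $\RCU(n,k)=\Omega(n^{-2|\cX||\cY|}B)$. Choose a joint type of length $n$ on $\cX\times\cY$ that has the same support as the one-letter law of $\tilde P$ and is within $1/n$ of it in every entry. Let $\mathcal T$ be its type class. The nonzero entries of that law are bounded below, so $\tilde P(\mathcal T)=\Omega(n^{-|\cX||\cY|})$ \cite{CK}.

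Differentiating $E_0$ in $\rho$ gives $\tilde\E\,\imath=nE_0'$, so $\imath=nE_0'+O(1)$ on $\mathcal T$. For $(x,y)\in\mathcal T$, every $x'$ with $(x',y)\in\mathcal T$ has the same likelihood as $x$. Hence $p(x,y)\ge2^{-\imath}\tilde P(\mathcal T|y)\ge2^{-\imath}\tilde P(\mathcal T)$. It follows that
$$
\RCU(n,k)=B\,\tilde\E\bigl[2^{\rho(\imath-k)}\min\{1,2^kp\}\bigr]
\ge B\,\tilde P(\mathcal T)^2\min\bigl\{2^{\rho(\imath-k)},2^{(\rho-1)(\imath-k)}\bigr\},
$$
where on the right $\imath$ takes its value on $\mathcal T$. Since $\rho$ is optimal in $[0,1]$, both $\rho(nE_0'-k)$ and $(\rho-1)(nE_0'-k)$ are nonnegative. So the last minimum is bounded below by a positive constant. \hfill$\square$

\end{document}
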